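# Linearly Convergent Proximal Gradient Descent for Non-convex and Non-smooth Sparse Learning Problems, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse learning often leads to the minimization of a smooth convex loss plus the $\ell^0$ penalty. Without a growth condition on the loss, accelerated proximal gradient methods are known to approach the value at their limit point at the rate $\mathcal O(1/k^2)$, later refined to $o(1/k^2)$. We show that the optimal asymptotic rate is $\exp(-\Theta(k/m))$, where $m$ is the number of nonzero entries of the limit. The upper bound needs no bounded gradient, strong convexity or Kurdyka–Łojasiewicz property, and the lower bound holds for all deterministic methods. We also determine how far the result extends. Every separable regularizer with finitely many convex or strictly concave pieces has an explicit threshold $L_*$. If the gradient of the loss is $L$-Lipschitz with $L<L_*$, our method converges linearly. If $L>L_*$, the optimal rate in dimension $n\ge2$ is $k^{-2/n}$, even for randomized methods and even when the initial level set contains only one critical point.

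## 1 INTRODUCTION

Penalties that produce sparse models are usually neither convex nor smooth, so the rates of convex optimization do not apply to them directly. This paper studies how fast first-order methods can converge on

$$\min_{x\in\mathbb R^n}F(x)=g(x)+h(x),\qquad h(x)=\sum_{i=1}^nf(x_i). \tag{1}$$

Two conditions are in force throughout.

(A) $g$ is convex and $\nabla g$ is $L$-Lipschitz.

(B) $f:\mathbb R\to\mathbb R$ is lower semicontinuous and bounded below. Finitely many breakpoints divide $\mathbb R$ into open intervals. On each of them, either $f$ is convex (a *convex interval*), or $f$ is $C^2$ with $f''<0$ (a *concave interval*).

The main example is $\ell^0$ regularization, $h=\lambda\|\cdot\|_0$ with $\lambda>0$. Condition (B) also covers the capped-$\ell^1$ and $\ell^q$ penalties, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010).

For $\ell^0$ regularization, Proximal Gradient Descent (PGD) is iterative hard thresholding (Blumensath and Davies, 2008; Lu, 2014). Yang and Yu (2019) accelerated it by support projection. They assume $\|\nabla g\|_\infty\le G$ and a step size $s\le\min\{2\lambda/G^2,1/L\}$. Their main result (Theorems 3 and 4) is that, for a limit point $x^*$ and some finite $k_0$,

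$$F(x^{(k)})-F(x^*)=\mathcal O(1/k^2),\qquad k>k_0. \tag{2}$$

Wu et al. (2021) obtained the rate $o(1/k^2)$ and convergence of the iterates for an extrapolated hard thresholding method. Yang and Li (2023) extended (2) to piecewise convex $f$. They require coercivity, bounded subgradients of $f$, a small step size, and two nondegeneracy conditions at the breakpoints where $f$ is continuous. The linear rates that we know of for (1) rest on strong convexity (Lu, 2014) or on a growth condition such as a suitable Kurdyka–Łojasiewicz (KL) exponent (Bolte et al., 2014; Li and Lin, 2015).

### 1.1 Main Results

Let $L_*$ be the infimum of all $\rho>0$ for which some point $t$ of a concave interval satisfies

$$f(u)\ge f(t)+f'(t)(u-t)-\tfrac\rho2(u-t)^2\qquad\text{for all }u\in\mathbb R, \tag{3}$$

with $\inf\emptyset=\infty$. In particular, $L_*=\infty$ for the $\ell^0$ penalty and for every piecewise convex $f$.

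- **Linear convergence.** For $L<L_*$ we give a monotone method, PGD with Cutting Planes (PGD-CP). If its iterates have a limit point $x^*$, they converge to it, and $x^*$ is a critical point. For $\ell^0$ regularization, with $m=\|x^*\|_0$ and all $j\ge1$,

$$F(x^{(k_0+j)})-F(x^*)\le\frac{\|x^{(k_0)}-x^*\|^2}{s}\min\Big\{\frac2{(j+1)^2},\ 12e^{-j/(60m)}\Big\}. \tag{4}$$

  See Theorem 1 and Corollary 1. The first entry of the minimum recovers (2), and the second makes the rate linear. Neither involves $n$.

- **Optimality.** For $\ell^0$ regularization, every deterministic method has an instance on which its error after $k$ queries is at least a constant times $e^{-7k/m}$, for all $k$ at once (Theorem 2).

- **Sharpness of the threshold.** For $L>L_*$ and $n\ge2$, the rate $\mathcal O(k^{-2/n})$ is attainable, and no randomized method guarantees any prescribed faster rate (Theorem 3 and Proposition 1). Hence (2) cannot be extended to this regime.

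Several ingredients are classical. Cutting-plane methods converge linearly on convex problems (Nemirovski and Yudin, 1983). Sikorski et al. (1993) and Huang et al. (1999) applied them to fixed points, and the anchored contraction that we use is due to Browder (1967). Safeguarding by a plain PGD step follows Li and Lin (2015). Counting changes of support or of convex piece by the decrease of $F$ follows Lu (2014) and Yang and Li (2023). Theorem 2 iterates, over infinitely many scales, the resisting oracle of Nemirovski and Yudin with local smoothing as in Guzmán and Nemirovski (2015).

The exponent $2/n$ is familiar from global optimization (Nemirovski and Yudin, 1983). The usual hard instances there have many critical points, so they say nothing about (2), where the method may choose its own limit. Hidden paths have been used to prove lower bounds on the gradient norm at a fixed accuracy (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). Theorem 3 builds on that idea to bound objective values, on a single instance with a single relevant critical point.

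### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $B(a,r)$ for a closed Euclidean ball, and $\mathbf 1$ for the all-ones vector. The set of minimizers of $h(x)+\|x-p\|^2/(2s)$ is $\operatorname{prox}_{sh}(p)$. It is nonempty and is computed coordinatewise. A point $x$ is *critical* if $0$ belongs to the limiting subdifferential of $F$ at $x$. Where $F$ is $C^1$, this means $\nabla F(x)=0$.

## 2 ALGORITHMS

### 2.1 Proximal Gradient Descent on a Cell

The following lemma provides a substitute for the support when $f$ is general.

**Lemma 1.** (Separated convex pieces) *If $1/s<L_*$, then the range of $\operatorname{prox}_{sf}$ is covered by finitely many disjoint closed intervals, possibly single points, on each of which $f$ is convex and continuous.*

Fix such intervals, and let $\delta>0$ be a lower bound on their mutual distances. A *cell* is a product of $n$ of them. Distinct cells are at distance at least $\delta$, and $F$ is convex on each cell.

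For $\ell^0$ regularization we take the intervals $(-\infty,-\theta]$, $\{0\}$ and $[\theta,\infty)$, where $\delta=\theta=\sqrt{2\lambda s}$. The cell containing $x$ then has dimension $\|x\|_0$.

For a cell $C$, define

$$T_C(y)=\arg\min_{x\in C}\Big\{h(x)+\frac1{2s}\|x-y+s\nabla g(y)\|^2\Big\}.$$

For $s\le1/L$ we use three standard facts about convex composite problems. First, $T_C$ is nonexpansive, and its fixed points are the minimizers of $F$ on $C$. Second, for $y\in\mathbb R^n$ and $u\in C$,

$$F(T_Cy)-F(u)\le\frac1s\langle y-T_Cy,\,y-u\rangle-\frac1{2s}\|y-T_Cy\|^2. \tag{5}$$

Third, the $j$-th iterate $a_j\in C$ of FISTA, run with the map $T_C$ from a point $o$, satisfies

$$F(a_j)-F(u)\le\frac{2\|o-u\|^2}{s(j+1)^2} \tag{6}$$

for every minimizer $u$ of $F$ on $C$. The last two facts are Lemma 2.3 and Theorem 4.4 of Beck and Teboulle (2009).

### 2.2 Cutting Planes on a Cell

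Let $C$ have dimension $m\ge1$. We maintain a convex body $E$ with center $y$ in the affine hull of $C$. *Cutting $E$ by $w\ne0$* replaces it by a body that contains $\{u\in E:\langle w,u-y\rangle\le0\}$ and has volume at most $e^{-m/\tau}\operatorname{vol}(E)$. Either of two classical rules may be used.

- The *centroid rule* takes $y$ to be the centroid and keeps exactly this intersection. The volume ratio is at most $1-1/e$ (Grünbaum, 1960), so we set $\tau=3m$.
- The *ellipsoid rule* keeps the smallest ellipsoid containing the intersection, at a cost of $\mathcal O(m^2)$ operations. The volume ratio is at most $e^{-1/(2m+2)}$ (Grötschel et al., 1988), so we set $\tau=2m(m+1)$.

In both cases $\tau\ge3$.

---
**Algorithm 1** Anchored Cutting Planes

**Input:** A cell $C$ and an anchor $o\in C$.

1. Set $r=\|o-T_Co\|$. If $r=0$, stop without output.
2. For stages $\ell=0,1,2,\dots$:
   - (a) Set $\varepsilon=\exp(-2^\ell)$. Let $E$ be the ball with center $o$ and radius $2r/\varepsilon$ in the affine hull of $C$.
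   - (b) Let $y$ be the center of $E$, and set $w=y-\varepsilon o-(1-\varepsilon)T_Cy$. If $\|w\|>\varepsilon^2r$, cut $E$ by $w$ and repeat (b). Otherwise output $z_\ell=T_Cy$ and end the stage.
---

One execution of (b) is called a *step*.

### 2.3 Proximal Gradient Descent with Cutting Planes

---
**Algorithm 2** PGD-CP

**Input:** An initialization $x^{(0)}$ and a step size $s$.

1. Take $x^{(1)}\in\operatorname{prox}_{sh}(x^{(0)}-s\nabla g(x^{(0)}))$. Let $C$ be its cell, and set $o=x^{(1)}$ and $j=0$.
2. For $k=1,2,\dots$:
   - (a) Increase $j$ by one. Perform step $j$ of Algorithm 1 on $(C,o)$. If $j\le400\tau^2$, also compute the FISTA iterate $a_j$. Skip both if $C$ is a point.
   - (b) Let $v^{(k)}$ have the least value of $F$ among $x^{(k)}$ and whichever of $a_j$ and $z_\ell$ were just produced.
   - (c) Take $x^{(k+1)}\in\operatorname{prox}_{sh}(v^{(k)}-s\nabla g(v^{(k)}))$.
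   - (d) If $x^{(k+1)}\notin C$, let $C$ be its cell, and reset $o=x^{(k+1)}$ and $j=0$.
---

Each iteration evaluates $(g,\nabla g)$ at no more than five points. No bound on the distance to a solution is required.

## 3 ANALYSIS OF PROXIMAL GRADIENT DESCENT WITH CUTTING PLANES

We first describe the behavior inside one cell, and then state the main theorem.

**Lemma 2.** (Convergence on a cell) *Let $s\le1/L$, let $u$ minimize $F$ on $C$, and suppose $T_Co\ne o$. Then stage $\ell$ of Algorithm 1 takes at most $5\tau2^\ell$ steps, and*

$$F(z_\ell)-F(u)\le\frac{12}s\exp(-2^\ell)\|o-u\|^2.$$

*Moreover, $z_\ell$ converges to a minimizer of $F$ on $C$.*

**Theorem 1.** (Linear convergence of PGD-CP) *Suppose $L<1/s<L_*$, and let $x^*$ be a limit point of the sequence generated by Algorithm 2.*

*(i) The values $F(x^{(k)})$ are nonincreasing, and the cell changes at most*

$$J=\frac{2s\,(F(x^{(0)})-F(x^*))}{(1-sL)\delta^2}$$

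*times.*

*(ii) The whole sequence converges to $x^*$, and $x^*\in\operatorname{prox}_{sh}(x^*-s\nabla g(x^*))$. In particular, $x^*$ is critical.*

*(iii) Let $k_0\ge1$ be the first index from which the cell stays fixed, and let $m$ be the dimension of that cell. If $m=0$, then $x^{(k)}=x^*$ for $k\ge k_0$. Otherwise, for all $j\ge1$,*

$$0\le F(x^{(k_0+j)})-F(x^*)\le\frac{\|x^{(k_0)}-x^*\|^2}s\min\Big\{\frac2{(j+1)^2},\ 12e^{-j/(20\tau)}\Big\}. \tag{7}$$

For piecewise convex $f$, the theorem applies to every loss satisfying (A) and every $s<1/L$, with no nondegeneracy condition at the breakpoints. The next corollary covers all losses and step sizes allowed by Yang and Yu (2019).

**Corollary 1.** ($\ell^0$ regularization) *Let $h=\lambda\|\cdot\|_0$, with ties in the proximal mapping resolved in favor of zero. Let $x^*$ be a limit point of Algorithm 2, and suppose that either*

1. *$s<1/L$, or*
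2. *$\|\nabla g\|_\infty\le G$ and $s\le\min\{2\lambda/G^2,1/L\}$.*

*Then conclusions (ii) and (iii) hold with $m=\|x^*\|_0$, and $x^*$ is a local minimizer of $F$. The centroid rule gives (4). In case 2 the supports are nested, and the cell changes at most $\|x^{(0)}\|_0$ times.*

**Remark 1.** There is also a bound free of $k_0$. In Theorem 1, suppose that $\{F\le F(x^{(0)})\}$ has diameter $R<\infty$, and let $\bar\tau$ be the largest $\tau$ encountered. The proof of (7) applies to every visit to a cell, with a minimizer on that cell in place of $x^*$. Hence, for $0<\epsilon<12R^2/s$, all but

$$(J+1)\Big\lceil20\bar\tau\ln\frac{12R^2}{s\epsilon}\Big\rceil$$

of the iterates $x^{(k)}$, $k\ge1$, have value within $\epsilon$ of the minimum of $F$ on their cell.

## 4 ANALYSIS OF THE BEST POSSIBLE RATES

A *local method* knows $f$, $L$ and $x^{(0)}$, and queries $g$ at adaptively chosen points $y_1,y_2,\dots$. The answer at $y$ depends only on $g$ in an arbitrarily small neighborhood of $y$. The value and the gradient are the main example. We count reported iterates among the queries, which changes the query count by at most a constant factor. The methods discussed in Section 1 are local.

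### 4.1 The $\ell^0$ Regularization Problem

The constants in an asymptotic rate may depend on the instance. A matching lower bound must therefore use the same instance for arbitrarily large $k$.

**Theorem 2.** (Optimality of the exponent) *Let $h=\lambda\|\cdot\|_0$, $L>0$ and $n=m\ge1$. There are $x^{(0)}$ and $c>0$ such that every deterministic local method has a loss $g$, satisfying (A) and with bounded gradient, for which the following holds. Every critical point $x^*$ with $F(x^*)\le F(x^{(0)})$ is a global minimizer with $m$ nonzero entries, and*

$$F(y_k)-\min F\ge c\,e^{-7k/m}\qquad\text{for all }k\ge1.$$

Thus the exponent in (4) is optimal up to an absolute constant.

### 4.2 Problems Above the Threshold

**Theorem 3.** (Lower bound above the threshold) *Let $L>L_*$ and $n\ge2$, and let $\omega_k>0$ tend to zero. There are a point $x^{(0)}$ and a random loss $g$ with the following properties.*

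*(i) Every realization satisfies (A) and has bounded gradient. The function $F$ is coercive, and its global minimizer $x^*$ is its only critical point in $\{F\le F(x^{(0)})\}$.*

*(ii) For every randomized local method, almost surely,*

$$\limsup_{k\to\infty}\frac{\min_{i\le k}F(y_i)-F(x^*)}{\omega_k\,k^{-2/n}}=\infty.$$

By Fubini's theorem, each method fails almost surely on some fixed loss. The rate $\mathcal O(1/k^2)$ is therefore impossible for $n\ge2$, and even $\mathcal O(1/k)$ is impossible for $n\ge3$. A simple search shows that the exponent is exact.

**Proposition 1.** (Matching upper bound) *There is a deterministic local method such that $\min_{i\le k}F(y_i)-\min F=\mathcal O(k^{-2/n})$ whenever (A) and (B) hold and $F$ has a minimizer.*

## 5 ROADMAP OF PROOFS

Below the threshold, proximal steps never land in a concave interval. The iterates therefore lie in separated cells, and each change of cell lowers $F$ by a fixed amount. On the last cell, minimizing $F$ amounts to finding a fixed point of the nonexpansive map $T_C$. Anchoring turns this map into a contraction. Cutting planes locate the fixed point of the contraction at a cost logarithmic in the anchoring weight, so the weight can decay exponentially in the number of steps. The anchor also selects one minimizer, which yields convergence of the iterates.

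Above the threshold, a convex loss can cancel $h$ exactly on a small box. On that box, $F$ can be a small multiple of any compactly supported function with bounded Hessian. We hide there a well of radius about $k^{-1/n}$ and depth about $k^{-2/n}$.

The difficulty is to remove all other critical points without disclosing the well. We start from a radial function and drag its minimum to the well through a chain of thin random tubes. Dragging is done by diffeomorphisms, so it creates no critical points, and each query is likely to reveal only one tube. The dragged function has a large Hessian, but its amplitude can be reduced at will without changing the depth of the well. Repeating the construction at the bottom of each well gives one instance that is hard at infinitely many times.

## 6 DISCUSSION ABOUT THE THRESHOLD AND THE SCOPE OF THE RESULTS

The threshold is explicit for the common penalties.

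| Penalty | $L_*$ |
|---|---|
| $\ell^0$, capped-$\ell^1$, any piecewise convex $f$ | $\infty$ |
| MCP, with $f''=-1/\gamma$ on its concave intervals | $1/\gamma$ |
| SCAD, with $f''=-1/(\gamma-1)$ on its concave intervals | $1/(\gamma-1)$ |
| $\ell^q$, $0<q<1$ | $0$ |

For MCP and SCAD, (3) forces $\rho\ge-f''(t)$, and this value suffices because it makes $f(u)+\rho u^2/2$ convex. For $\ell^q$, (3) holds at $t=1$ with some finite $\rho$. By scaling, it holds at any $t>0$ with $\rho t^{q-2}$, which tends to zero as $t\to\infty$.

The results have the following limits. We bound the number of cell changes but not the time $k_0$ of the last one. Theorem 2 concerns deterministic methods only, and the case $L=L_*$ is left open. The centroid rule is optimal in queries but expensive in arithmetic. For $\ell^0$ regularization, the ellipsoid rule needs $\mathcal O(n+\|x^{(k)}\|_0^2)$ operations and memory per iteration besides the oracle, and gives the rate $\exp(-j/(40m(m+1)))$.

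## 7 APPENDIX

### Proof of Lemma 1

Let $P$ be the range of $\operatorname{prox}_{sf}$. The relation $t\in\operatorname{prox}_{sf}(p)$ is equivalent to

$$f(u)\ge f(t)+\frac{p-t}s(u-t)-\frac1{2s}(u-t)^2\qquad\text{for all }u. \tag{8}$$

If $t$ lay in a concave interval, then $(p-t)/s=f'(t)$, and (3) would hold with $\rho=1/s<L_*$. Hence $P$ meets no concave interval.

Suppose $t_j\in\operatorname{prox}_{sf}(p_j)$ and $t_j\to b$. Since $f$ is bounded below, taking $u=b\pm1$ in (8) shows that $p_j$ is bounded. Taking $u=b$ then gives $\limsup f(t_j)\le f(b)$, so $f(t_j)\to f(b)$ by lower semicontinuity. Passing to a subsequential limit in (8) gives $b\in P$. Thus $P$ is closed and $f|_P$ is continuous.

For each convex interval $I$ that meets $P$, take the closed convex hull of $P\cap I$. An endpoint $b$ of this hull that lies outside $I$ is a limit of points of $P\cap I$. The limit of the convex function $f|_I$ at $b$ therefore equals $f(b)$. So $f$ is convex and continuous on each hull.

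Two hulls can meet only at a breakpoint $b\in P$. There (8) gives $f'_-(b)\le(p-b)/s\le f'_+(b)$, so $f$ is convex on their union. Merge all hulls that meet, and add each remaining breakpoint in $P$ as a single point. ∎

### Proof of Lemma 2

Write $T=T_C$ and $D=\|o-u\|$. Since $Tu=u$, we have $r\le2D$. Fix a stage and note that $\varepsilon<1/2$. The map $S(y)=\varepsilon o+(1-\varepsilon)Ty$ is a $(1-\varepsilon)$-contraction with a fixed point $y_\varepsilon\in C$. For any $y$ and $w=y-S(y)$, the inequality $\|y-w-y_\varepsilon\|\le(1-\varepsilon)\|y-y_\varepsilon\|$ implies

$$\|y-y_\varepsilon\|\le\frac{\|w\|}\varepsilon,\qquad\langle w,y-y_\varepsilon\rangle\ge\frac12\|w\|^2. \tag{9}$$

*Length of a stage.* By (9) at $y=o$, we have $\|o-y_\varepsilon\|\le r/\varepsilon$. The initial body therefore contains the ball $B$ with center $y_\varepsilon$ and radius $\varepsilon^2r/2$ in the affine hull of $C$. If $\|w\|>\varepsilon^2r$ and $x\in B$, then

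$$\langle w,x-y\rangle\le\tfrac12\varepsilon^2r\|w\|-\tfrac12\|w\|^2<0.$$

So no cut removes a point of $B$. Comparing volumes, the number of cuts is at most $\tau\ln(4/\varepsilon^3)$. As $\tau\ge3$, the number of steps is at most

$$1+\tau(\ln4+3\cdot2^\ell)\le5\tau2^\ell.$$

*Quality of the output.* We have $(1-\varepsilon)(y_\varepsilon-Ty_\varepsilon)=\varepsilon(o-y_\varepsilon)$. Nonexpansiveness gives $\langle y_\varepsilon-Ty_\varepsilon,y_\varepsilon-u\rangle\ge0$, and hence $\langle o-y_\varepsilon,y_\varepsilon-u\rangle\ge0$. It follows that

$$\|o-y_\varepsilon\|^2+\|y_\varepsilon-u\|^2\le D^2,\qquad\|y_\varepsilon-Ty_\varepsilon\|\le2\varepsilon D. \tag{10}$$

At the last step of the stage, (9) gives $\|y-y_\varepsilon\|\le\varepsilon r\le2\varepsilon D$. Therefore $\|y-Ty\|\le6\varepsilon D$ and $\|y-u\|\le2D$. Now (5) gives $F(z_\ell)-F(u)\le12\varepsilon D^2/s$.

*Convergence.* Let $p$ be the projection of $o$ onto the closed convex set of minimizers on $C$, and apply (10) with $u=p$. As $\varepsilon\to0$, the points $y_\varepsilon$ stay bounded. Each of their limit points is a fixed point of $T$ no farther from $o$ than $p$, and so equals $p$. Finally, $\|z_\ell-p\|\le\|y_\varepsilon-p\|+\varepsilon r\to0$. ∎

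### Proof of Theorem 1

(i) Compare $x^{(k+1)}$ with $v^{(k)}$ in the proximal problem and use (A). This gives

$$F(x^{(k+1)})\le F(v^{(k)})-\frac{1-sL}{2s}\|x^{(k+1)}-v^{(k)}\|^2,\qquad F(v^{(k)})\le F(x^{(k)}),$$

also for $k=0$ with $v^{(0)}=x^{(0)}$. The values are thus nonincreasing, and by lower semicontinuity they are at least $F(x^*)$. For $k\ge1$, the point $v^{(k)}$ lies in the cell of $x^{(k)}$. A change of cell therefore forces $\|x^{(k+1)}-v^{(k)}\|\ge\delta$, which proves (i).

The rest of the proof uses only $s\le1/L$ and the fact that the cell changes finitely often.

(ii) Let $C$ be the final cell. For $k\ge k_0$, the point $x^{(k+1)}$ solves the full proximal problem and lies in $C$, so $x^{(k+1)}=T_Cv^{(k)}$. Inequality (5) with $y=u=v^{(k)}$ yields

$$\|x^{(k+1)}-v^{(k)}\|^2\le2s\big(F(x^{(k)})-F(x^{(k+1)})\big)\to0.$$

By continuity, $T_Cx^*=x^*$. Hence $x^*$ minimizes $F$ on $C$.

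For large $k$, the point $v^{(k)}$ is either $x^{(k)}$ or an output $z_\ell$. If outputs are selected only finitely often, nonexpansiveness makes $\|x^{(k)}-x^*\|$ eventually nonincreasing, and so $x^{(k)}\to x^*$. Otherwise let $p=\lim z_\ell$, which is a fixed point of $T_C$ by Lemma 2. For large $k$, nonexpansiveness gives $\|x^{(k)}-p\|\le\|z_\ell-p\|$, where $z_\ell$ is the output selected most recently. Thus $x^{(k)}\to p$, and $p=x^*$.

Now also $v^{(k)}\to x^*$. Taking limits in the inequality that defines step (c), and using lower semicontinuity, gives $x^*\in\operatorname{prox}_{sh}(x^*-s\nabla g(x^*))$. By (8), $-\nabla g(x^*)$ is a Fréchet subgradient of $h$ at $x^*$, so $x^*$ is critical.

(iii) The anchor is $o=x^{(k_0)}$. If $m=0$ or $T_Co=o$, the claim is immediate. Otherwise, $F(x^{(k_0+j)})$ is at most the value of every candidate produced in the first $j$ steps on $C$.

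For $j\le400\tau^2$, (6) gives the first bound in (7). For $j\ge10\tau$, take the largest $\ell\ge0$ with $10\tau2^\ell\le j$. By Lemma 2, stages $0,\dots,\ell$ are complete after $j$ steps. Since $2^\ell>j/(20\tau)$, the same lemma gives the second bound.

It remains to treat the two ranges where only one bound has been shown. If $j<10\tau$, then $2/(j+1)^2<12e^{-1/2}$, so the first bound is the smaller. If $j>400\tau^2\ge3600$, then

$$12e^{-j/(20\tau)}\le12e^{-\sqrt j}\le\frac2{(j+1)^2},$$

so the second bound is the smaller. ∎

### Proof of Corollary 1

Case 1 is covered by Theorem 1. In case 2, we have $s\|\nabla g\|_\infty\le\theta$. A zero coordinate therefore stays zero under a proximal gradient step. A coordinate of magnitude at least $\theta$ keeps its sign or becomes zero. Each change of cell thus removes an element of the support, and the proofs of (ii) and (iii) apply.

In both cases the fixed point relation gives $\nabla_ig(x^*)=0$ on the support of $x^*$. So $x^*$ minimizes $g$ among vectors with that support. Any other point close to $x^*$ has a strictly larger support. It pays at least $\lambda$ more in $h$, while $g$ changes by less than $\lambda$. ∎

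### Proof of Theorem 2

*The adversary.* Put $r_\ell=8^{-\ell}$ and $o_0=x^{(0)}=t\mathbf 1$, where $t$ is fixed at the end. Divide the queries into rounds $\ell=0,1,\dots$ of $m$ queries each.

At the $i$-th query $y$ of round $\ell$, choose a coordinate $c_i$ that maximizes $|(y-o_\ell)_c|$ among the coordinates not yet chosen in this round. Let $\sigma_i$ be the sign of $(y-o_\ell)_{c_i}$, with $\sigma_i=1$ at zero. Set $(o_{\ell+1})_{c_i}=(o_\ell)_{c_i}-\sigma_ir_\ell$. The points $o_\ell$ converge to some $o_\infty$, and $\|o_{\ell+1}-o_\infty\|_\infty\le r_\ell/7$.

We define a loss for every sequence of such choices. We then check that each answer depends only on choices already made.

*The loss.* Let $d_\ell(x)=\|x-o_{\ell+1}\|_\infty$ and

$$N_\ell(x)=\max_{1\le i\le m}\Big\{|(x-o_{\ell+1})_{c_i}|-\frac{ir_\ell}{8m}\Big\}.$$

Let $S_\ell$ be the convolution of $N_\ell$ with a fixed smooth probability kernel, scaled to be supported in $B(0,r_\ell/(32m))$. Then $S_\ell$ is convex and $1$-Lipschitz, and $d_\ell-r_\ell/4\le S_\ell\le d_\ell$. Its gradient is $A_m/r_\ell$-Lipschitz, where $A_m$ depends only on $m$. Put

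$$V_\ell=r_\ell^2\,(S_\ell-r_\ell/2),\qquad\eta_\ell=r_\ell^3/8.$$

Define a smoothed maximum by $M_\eta(a,b)=\frac12(a+b+H_\eta(a-b))$. Here $H_\eta(u)=|u|$ for $|u|\ge\eta$, and $H_\eta(u)=(u^2+\eta^2)/(2\eta)$ otherwise. The function $M_\eta$ is convex and nondecreasing in each argument. It equals $\max\{a,b\}$ when $|a-b|\ge\eta$, and it satisfies

$$\max\{a,b\}\le M_\eta(a,b)\le\max\{a+\eta,b\}.$$

For an integer $K$, set $G_K^K=0$ and $G_\ell^K=M_{\eta_\ell}(V_\ell,G_{\ell+1}^K)$ for $\ell<K$. These functions are convex and nondecreasing in $K$. Since $V_\ell(x)+\eta_\ell\le r_\ell^2\|x-o_\infty\|_\infty$, backward induction gives

$$0\le G_\ell^K(x)\le r_\ell^2\|x-o_\infty\|_\infty. \tag{11}$$

The gradient of $G_\ell^K$ is a convex combination of $\nabla V_\ell$ and $\nabla G_{\ell+1}^K$, so its norm is at most $r_\ell^2$. The weight in this combination is $2r_\ell^2/(2\eta_\ell)$-Lipschitz. Consequently

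$$\operatorname{Lip}(\nabla G_\ell^K)\le\max\{A_m,\operatorname{Lip}(\nabla G_{\ell+1}^K)\}+16r_\ell,$$

and all these Lipschitz constants are at most $A_m+19$. The limits $G_\ell=\lim_KG_\ell^K$ inherit convexity and all the bounds above. They satisfy $G_\ell=M_{\eta_\ell}(V_\ell,G_{\ell+1})$. Set $g=\alpha G_0$ with $\alpha=L/(A_m+19)$. This loss satisfies (A) and has bounded gradient.

*Consistency of the answers.* Let $y$ be the $i$-th query of round $\ell$. Then $d_\ell(y)\ge r_\ell$, so the lower bound on $S_\ell$ and (11) give

$$V_\ell(y)\ge\tfrac14r_\ell^2d_\ell(y),\qquad G_{\ell+1}(y)\le\tfrac1{56}r_\ell^2d_\ell(y). \tag{12}$$

The difference exceeds $\eta_\ell$. Hence $G_\ell=V_\ell$ near $y$.

By the choice of $c_i$ and $\sigma_i$, the $i$-th term of $N_\ell(y)$ exceeds every later term by at least $r_\ell/(8m)$. Later terms therefore do not affect $N_\ell$ on $B(y,r_\ell/(16m))$, and they do not affect $S_\ell$ near $y$. So $g$ near $y$ is determined by the choices made so far.

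*The bound.* Take $t=4+\lambda m/\alpha$. If $x$ has a zero coordinate, then

$$F(x)\ge\alpha V_0(x)\ge\alpha(t-2)=\lambda m+2\alpha.$$

By (11), $\min F=F(o_\infty)=\lambda m$ and $F(x^{(0)})\le\lambda m+8\alpha/7$. Every critical point in the initial level set thus has full support, and so minimizes both $g$ and $F$.

Query $k$ belongs to a round $\ell\le k/m$. By (12),

$$g(y_k)\ge\alpha V_\ell(y_k)\ge\frac\alpha4\,512^{-\ell}\ge\frac\alpha4e^{-7k/m}.$$

This proves the claim with $c=\alpha/4$ when $y_k$ has full support. Otherwise $F(y_k)-\min F\ge2\alpha$. ∎

### Proof of Theorem 3

Fix a smooth radial function $\beta$ on $\mathbb R^n$ with $\|\nabla^2\beta\|\le1/2$. We require that $\beta$ equal a constant $-c_0<0$ on $B(0,1)$, vanish outside $B(0,2)$, and have positive radial derivative for $1<\|x\|<2$.

**Lemma 3.** (A hidden well) *Let $n\ge2$, $K\ge1$ and $0<r\le1/8$. There are a random point $c\in B(0,1/4)$ and a random smooth function $W\le0$ with the following properties.*

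*(a) $W$ vanishes outside $B(0,2)$, and $\|\nabla^2W\|\le1$.*

*(b) For $\|x\|\ge1$, $\nabla W(x)$ is a nonnegative multiple of $x$. Within $B(0,1)$, $\nabla W$ vanishes exactly on $B(c,r)$. For $r<\|x-c\|\le2r$, $\nabla W(x)$ is a positive multiple of $x-c$.*

*(c) $W=\min W$ on $B(c,r)$, and $W\ge\min W+c_0r^2$ outside $B(c,2r)$.*

*(d) Any $K$ adaptive local queries to $W$ include a point of $B(c,2r)$ with probability at most $2K(12r)^n$.*

*Proof.* Let $a_0=0$, let $a_1,\dots,a_{K+1}$ be independent and uniform on $B(0,1/4)$, and put $c=a_{K+1}$. For $0<\xi<r$, let $U_i$ be the closed $3\xi$-neighborhood of the segment $[a_{i-1},a_i]$. Put $U_*=B(c,3r)$. All these sets lie in $B(0,5/8)$.

Fix a point $y$ and an index $i\ge2$. If $y\in U_i$, then either $\|a_{i-1}-y\|\le\sqrt\xi$, or $a_i$ lies within $2\sqrt\xi$ of the line through $a_{i-1}$ and $y$. Since $n\ge2$, both events have probability tending to zero with $\xi$, uniformly in $y$. Fix a deterministic $\xi$ such that

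$$\Pr(y\in U_i)\le(12r)^n/K\qquad\text{for all }y\text{ and all }i\ge2. \tag{13}$$

Let $\zeta_i$ be the indicator of the $2\xi$-neighborhood of $[a_{i-1},a_i]$, mollified at radius $\xi$. Let $\Theta_i$ be the time-one flow of the vector field $\zeta_i(x)(a_{i-1}-a_i)$. This diffeomorphism is the identity outside $U_i$, and it maps $a_i+v$ to $a_{i-1}+v$ whenever $\|v\|\le\xi$.

Fix a radial diffeomorphism $\Lambda$ with $\Lambda(v)=\xi v/(2r)$ for $\|v\|\le2r$ and $\Lambda(v)=v$ for $\|v\|\ge3r$. Put $\Theta_*(x)=c+\Lambda(x-c)$ and

$$\Theta=\Theta_1\circ\cdots\circ\Theta_{K+1}\circ\Theta_*.$$

Then $\Theta$ is the identity outside $B(0,5/8)$, and

$$\Theta(x)=\frac{\xi}{2r}(x-c)\qquad\text{on }B(c,2r). \tag{14}$$

Let $\chi$ be a smooth radial function that equals $-1$ on $B(0,\xi/2)$, vanishes outside $B(0,2)$, and has positive radial derivative in between. Define

$$W(x)=\eta\,\chi(\Theta(x))+r^2\beta\Big(\frac{x-c}r\Big).$$

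The first two derivatives of the vector fields are bounded independently of the $a_i$. By Grönwall's inequality, so are those of their flows. We can thus fix a deterministic $\eta>0$ with $\eta\|\nabla^2(\chi\circ\Theta)\|\le1/2$. This gives (a).

The diffeomorphism $\Theta$ maps $B(0,1)$ onto itself and $B(c,r)$ onto $B(0,\xi/2)$. So within $B(0,1)$, the gradient of $\chi\circ\Theta$ vanishes exactly on $B(c,r)$. The second term of $W$ vanishes outside $B(c,2r)$. By (14), both terms are radially nondecreasing about $c$ on that ball. For $\|x\|\ge1$ we have $W=\eta\chi$. These facts give (b). Both terms attain their minima on $B(c,r)$, which gives (c).

For (d) we use a chain argument of the kind in Carmon et al. (2020). Condition on the randomness of the method, and let $W^{[i]}=\eta\,\chi\circ\Theta_1\circ\cdots\circ\Theta_i$. This function depends only on $a_1,\dots,a_i$. It agrees with $W$ outside the closed set

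$$Z_i=U_{i+1}\cup\cdots\cup U_{K+1}\cup U_*.$$

Simulate the method, answering its $i$-th query $\tilde y_i$ with $W^{[i]}$. Then $\tilde y_i$ depends only on $a_1,\dots,a_{i-1}$, whereas $Z_i$ depends only on $a_i,\dots,a_{K+1}$. For fixed $y$ we have $\Pr(y\in U_*)\le(12r)^n$. Together with (13), this gives $\Pr(\tilde y_i\in Z_i)\le2(12r)^n$.

If $\tilde y_i\notin Z_i$ for all $i\le K$, induction shows that the real and simulated queries coincide. None of them then lies in $U_*$. A union bound proves (d). ∎

*Step 1: nesting the wells.* Put $o_0=0$ and $R_0=1$. For $j=1,2,\dots$, define

$$b_j=\frac{c_0}{144}\,2^{-j-2j/n}R_{j-1}^2.$$

Choose an integer $K_j\ge j$ with $j\,\omega_{K_j}\le b_j$. Then set

$$r_j=\tfrac1{12}(2^{-j}/K_j)^{1/n},\qquad R_j=r_jR_{j-1}.$$

All these numbers are deterministic. Draw independent pairs $(W_j,c_j)$ from Lemma 3 with parameters $(K_j,r_j)$, and put $o_j=o_{j-1}+R_{j-1}c_j$. Define

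$$V_j(x)=2^{-j}R_{j-1}^2\,W_j\Big(\frac{x-o_{j-1}}{R_{j-1}}\Big),\qquad V=\beta+\sum_{j\ge1}V_j.$$

By (a), the series converges in $C^2$ and $\|\nabla^2V\|\le2$. Also $V<0$ for $\|x\|<2$, and $V=0$ elsewhere.

Write $B_j=B(o_j,R_j)$ and $B_j'=B(o_j,2R_j)$. Then $B_j'\subset B_{j-1}$, and $V_{j+1}$ is supported in $B_j'$. The balls $B_j$ shrink to a point $o_\infty$, which minimizes every summand of $V$. By (c),

$$V(x)-V(o_\infty)\ge c_02^{-j}R_j^2=b_jK_j^{-2/n}\qquad\text{for }x\notin B_j'. \tag{15}$$

We claim that $o_\infty$ is the only critical point of $V$ with $\|x\|<2$. If $1<\|x\|<2$, only $\beta$ and $V_1$ contribute, and $\nabla V(x)$ is a positive multiple of $x$. If $x\in B_{j-1}\setminus B_j$, only $V_j$ and $V_{j+1}$ can have nonzero gradients, and $\nabla V_j(x)\ne0$. Outside $B_j'$, the gradient of $V_{j+1}$ vanishes. Inside $B_j'$, both gradients are nonnegative multiples of $x-o_j$. In neither case can they cancel, which proves the claim.

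*Step 2: the wells stay hidden.* Consider a method that queries $V$. Until it first queries a point of $B_j'$, its answers are those of $\beta+V_1+\dots+V_j$. Condition on $(W_i,c_i)$ for $i<j$ and apply (d). The probability that one of the first $K_j$ queries lies in $B_j'$ is at most

$$2K_j(12r_j)^n=2^{1-j}.$$

By the Borel–Cantelli lemma and (15), almost surely, for all large $j$,

$$\min_{i\le K_j}V(y_i)-\min V\ge j\,\omega_{K_j}K_j^{-2/n}. \tag{16}$$

*Step 3: cancelling the regularizer.* Since $L>L_*$, there are $\rho<L'<L$ and a point $t$ of a concave interval that satisfies (3). Then $-\rho\le f''(t)<0$. Choose $d_0>0$ such that $f$ is $C^2$ with $-L'<f''<0$ on $[t-d_0,t+d_0]$. Choose $d\in(0,d_0)$ with $L'(d_0-d)^2\ge\rho d_0^2$, and put $I=[t-d,t+d]$.

Let $\varphi$ be the $C^1$ function that equals $-f$ on $I$ and has $\varphi''=L'$ outside $I$. It is convex, and $\varphi'$ is $L'$-Lipschitz. We claim that $\varphi+f\ge0$. On $[t-d_0,t+d_0]$, the sum is convex and vanishes on $I$, so it is nonnegative. For $|u-t|\ge d_0$, (3) gives

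$$\varphi(u)+f(u)\ge\tfrac{L'}2(|u-t|-d)^2-\tfrac\rho2(u-t)^2\ge0.$$

On each side of $I$, pick a point where $\varphi\ge-\inf f$ and $\varphi$ has positive outward slope. Replace $\varphi$ by its tangent line beyond that point. All the properties above persist. In addition, $\varphi'$ is now bounded and $\varphi+f$ is coercive.

Set $x^{(0)}=t\mathbf 1$ and

$$g(x)=\sum_{i=1}^n\varphi(x_i)+\widetilde V(x),\qquad\widetilde V(x)=\frac{\sigma d^2}4\,V\Big(\frac{2(x-x^{(0)})}d\Big),$$

where $0<2\sigma\le\min\{L-L',\ \min_I(-f'')\}$. The function $\widetilde V$ is supported in $B(x^{(0)},d)\subset I^n$, and its Hessian has norm at most $2\sigma$. Hence $g$ satisfies (A) and has bounded gradient.

The function $F$ is coercive, and $F\ge\widetilde V$ everywhere, with equality on $I^n$. Since $F(x^{(0)})<0$, the initial level set lies in the interior of $B(x^{(0)},d)$. Step 1 now gives (i). Because $\varphi$ is deterministic, a local query to $g$ can be answered by one local query to $V$. Rescaling (16) gives (ii). ∎

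### Proof of Proposition 1

Take $s=1/L$, and let $z\in\operatorname{prox}_{sh}(p-s\nabla g(p))$. By smoothness, the definition of $z$, and convexity of $g$, every $u$ satisfies

$$F(z)\le g(p)+\langle\nabla g(p),u-p\rangle+\tfrac L2\|u-p\|^2+h(u)\le F(u)+\tfrac L2\|u-p\|^2.$$

List the dyadic points of $(-1,1)^n$ in order of increasing common denominator. Apply $t\mapsto t/(1-|t|)$ to each coordinate to obtain points $p_1,p_2,\dots$. This map is locally Lipschitz and onto $\mathbb R$, so $\min_{i\le k}\|p_i-u\|=\mathcal O(k^{-1/n})$ for each fixed $u$. The method queries each $p_i$ and then its proximal gradient step. Taking $u$ to be a minimizer of $F$ completes the proof. ∎

## 8 CONCLUSION

For $\ell^0$ regularization with a smooth convex loss, the asymptotic rate $\mathcal O(1/k^2)$ improves to $\exp(-\Theta(k/m))$ with no additional assumption, and no deterministic local method does better. Linear convergence extends to every regularizer satisfying (B) when $L<L_*$. When $L>L_*$ and $n\ge2$, the best rate drops to $k^{-2/n}$.
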